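\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\ensuremath{1\mid r_j\mid\sum w_jU_j}}
\newcommand{\pmax}{p_{\max}}

\title{Weighted Tardy Jobs with Bounded Processing Times:\\ A Polynomial Kernel in the Number of Release Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem \Prob, $n$ weighted jobs with time windows compete for one non-preemptive machine, and the total weight of the jobs that miss their windows is to be minimized. Let $k$ be the number of distinct release dates or the number of distinct due dates, whichever is smaller. Kaul, Mnich, and Molter [IPEC 2024] solve the problem in time $(n\pmax)^{O(k)}$ and prove that it is $\mathsf{W}[1]$-hard for $k$.

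We show that, for arbitrary weights, the problem is fixed-parameter tractable for $k+\pmax$. It even has a kernel whose size is polynomial in $k$ and in the least common multiple of the processing times. Both results rest on a proximity theorem for the natural linear relaxation, which holds although the relaxation can differ from every schedule in almost every job.

Up to polynomial factors, we obtain running time $2^{O(k\log k)}$ for every fixed set of processing times, and $\min\{n,k\pmax\}^{O(\sqrt k)}$ for two processing times. Under the Exponential Time Hypothesis, the first exponent is optimal up to polylogarithmic factors for every fixed set of at least three processing times, and so is the second for every fixed pair that does not contain~$1$.
\end{abstract}

\section{Introduction}

A single machine receives jobs over time. Job $j$ becomes available at its release date $r_j$, needs $p_j$ uninterrupted time units, and earns its weight $w_j$ if it is finished by its due date $d_j$. The task of losing as little weight as possible is denoted by \Prob. It contains \textsc{Knapsack}, and it is strongly $\mathsf{NP}$-hard even to decide whether all jobs can be on time~\cite{GJ}. It can be solved in pseudo-polynomial time if all release dates are equal~\cite{LM}, and in polynomial time if all processing times are equal~\cite{Bap}.

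These special cases suggest measuring an instance by its numbers $p_\#$, $w_\#$, $r_\#$, and $d_\#$ of distinct processing times, weights, release dates, and due dates. Hermelin et al.~\cite{HKPS} and Heeger and Hermelin~\cite{HH} did so for the problem without release dates, and Kaul, Mnich, and Molter~\cite{KMM} for the general problem. Each fixed-parameter result in~\cite{KMM} bounds three of the four numbers. For
\[
k=\min\{r_\#,d_\#\}
\]
alone, that paper proves $\mathsf{W}[1]$-hardness and gives a dynamic program with running time $(n\pmax)^{O(k)}$, where $\pmax$ is the largest processing time. An earlier dynamic program for constantly many processing times and release dates is due to Hyatt-Denesik~\cite{HD}.

The $\mathsf{W}[1]$-hardness proof needs long jobs. Sgall~\cite{Sgall} and Mnich and van Bevern~\cite{MvB} asked whether short jobs alone make the problem tractable, and a report of Elffers and de Weerdt~\cite{EdW} answers this negatively for any two processing times greater than one. There remains the case of short jobs that arrive in few batches, with individual due dates and weights. To our knowledge, neither a fixed-parameter algorithm nor a kernel has been published for it. Polynomial kernels cannot be taken for granted here: under standard assumptions, even \textsc{Knapsack} has none for $p_\#+w_\#$~\cite{HHMS}.

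\paragraph{Our Contributions.}
Put
\[
\Lambda=\min\bigl\{\operatorname{lcm}(p_1,\dots,p_n),\ \pmax^{2k+2}\bigr\},
\]
and let $|I|$ be the encoding length of the instance. The following algorithmic results place no restriction on the weights or on the larger of $r_\#$ and $d_\#$.
\begin{itemize}
\item \Prob{} can be solved with $(k\Lambda)^{O(k)}n+|I|^{O(1)}$ arithmetic operations. It is therefore fixed-parameter tractable for $k+\pmax$ (Theorem~\ref{thm:fpt}).
\item \Prob{} has a polynomial kernel for $k+\Lambda$ (Theorem~\ref{thm:kernel}). This is our main result. The size of the kernel is polynomial in $k$ if $\pmax$ is constant, and polynomial in $k+\pmax$ if $p_\#$ is constant.
\item With two processing times, \Prob{} can be solved in time $\min\{n,k\pmax\}^{O(\sqrt k)}|I|^{O(1)}$ (Theorem~\ref{thm:two}).
\end{itemize}
For a fixed set of processing times, the dependence on $k$ is thus $2^{O(k\log k)}$, and for a fixed pair it is $2^{O(\sqrt k\log k)}$. The Exponential Time Hypothesis (ETH) rules out $2^{o(k/\log k)}$ for every set of at least three processing times, and $2^{o(\sqrt k)}$ for every pair that does not contain~$1$ (Theorem~\ref{thm:hard}). Our lower bounds do not cover the pairs $\{1,p\}$.

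The algorithms start from a linear relaxation. For \textsc{Knapsack} with small items, and for integer programs with few constraints and small coefficients, some optimal solution differs from the fractional optimum in few variables~\cite{EW,PRW}. This fails for our problem already when $k=1$. Take jobs of length two, released at time zero, with due dates $2,3,\dots,2N+1$ and strictly decreasing positive weights. The fractional optimum processes half of every job but the first. The optimal schedule takes the even due dates, and after one heavy unit job with due date $1$ is added, it takes the odd ones instead.

We prove a different kind of proximity. The release dates divide time into blocks, and only one block is affected by the due date of a given job. We show that some optimal schedule agrees with the relaxation on almost all decisions to run a job in one of its \emph{other} blocks. The remaining decisions may differ in many places, but the loads they produce stay close. For the kernel, we then find a small set that contains all exceptional jobs, and replace the other jobs by small tables.

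Several ingredients have precedents. Exchanging job sets of equal total length is standard in proximity arguments~\cite{PRW}, and small processing times have recently been used to speed up the Lawler--Moore algorithm in the absence of release dates~\cite{BHKS,JSW}. The weights in the kernel are reduced as in Etscheid et al.~\cite{EKMR}. Our algorithm for two processing times combines Baptiste's decomposition of equal-length schedules~\cite{Bap} with the idea of enumerating the separators of a planar graph defined by the unknown solution, as in Marx and Pilipczuk~\cite{MP}.

\section{Preliminaries}

\paragraph{Scheduling.}
Processing times, also called \emph{lengths}, are positive integers. Release dates, due dates, and weights are non-negative integers. All numbers are encoded in binary. The \emph{window} of job $j$ is $[r_j,d_j]$, and its \emph{density} is $\delta_j=w_j/p_j$. A \emph{schedule} selects a set of \emph{early} jobs and gives each of them an interval of length $p_j$ with integer endpoints inside its window, such that no two intervals overlap. The other jobs are \emph{tardy}. They can be processed at the very end, so we do not place them. A schedule is \emph{optimal} if the weight of its early jobs is maximum.

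\begin{observation}[\cite{KMM}]\label{obs:mirror}
Reversing time exchanges $r_\#$ and $d_\#$ and preserves the optimum.
\end{observation}

Our algorithms therefore assume $k=r_\#$. They also assume that $r_j+p_j\le d_j$ for all $j$ and that $d_1\le\dots\le d_n$. Note that $p_\#\le\pmax\le\Lambda\le\pmax^{p_\#}$, and that any $2k+2$ processing times have a common multiple of at most~$\Lambda$.

\paragraph{Kernels and Lower Bounds.}
The decision version of \Prob{} asks whether the optimum is at least a given number $W$. A \emph{polynomial kernel} is a polynomial-time algorithm that computes an equivalent instance whose encoding length and parameter are polynomial in the original parameter. We use the following special case of a theorem of Frank and Tardos.

\begin{proposition}[\cite{FT}]\label{prop:ft}
Given $w\in\mathbb Z^d$, one can compute in polynomial time a vector $\bar w\in\mathbb Z^d$ with entries of $O(d^3)$ bits such that $w^\top z$ and $\bar w^\top z$ have the same sign for all $z\in\{-1,0,1\}^d$.
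\end{proposition}

The ETH implies that \textsc{3-Sat} with $m$ clauses cannot be solved in time $2^{o(m)}$~\cite{IPZ}. We also use that planar graphs on $N$ vertices have treewidth $O(\sqrt N)$. For this fact and for nice tree decompositions, see~\cite{Cygan}.

\section{Hardness Results}

We begin with the limits of what can be achieved. Since $k\le n$, the bounds below also hold with $k$ in place of $n$.

\begin{theorem}\label{thm:hard}
Fix a finite set $P$ of positive integers, at least two of which exceed $1$. For processing times from $P$, it is $\mathsf{NP}$-hard to decide whether all jobs can be early. Under the ETH, this cannot be decided in time $2^{o(\sqrt n)}|I|^{O(1)}$ and, if $|P|\ge3$, not in time $2^{o(n/\log n)}|I|^{O(1)}$.
\end{theorem}

The statements for two lengths also follow from the reduction in~\cite{EdW}. We borrow three devices from it: pairs of jobs with nested windows, bins for two jobs, and a single unit of idle time. We give a full proof because our kernel uses the $\mathsf{NP}$-hardness, and because one construction yields both lower bounds.

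We may assume that $P$ consists of two lengths $p>q\ge2$ and possibly a third, smaller one. A \emph{program} works on one stack for each $\ell\in P$. The stacks hold \emph{tokens}, which are occurrences of literals, and they are empty at the start and at the end. There are three instructions.
\begin{itemize}
\item $\mathsf{new}(a,b)$, for $a+b\ge1$, creates a variable $z$ and pushes $a$ tokens $z$ and then $b$ tokens $\bar z$ on stack $p$.
\item $\mathsf{move}(\ell,\ell')$, for $\ell\ne\ell'$, pops a token from stack $\ell$ and pushes it on stack $\ell'$.
\item $\mathsf{clause}$ pops two or three tokens from stack $p$ and emits their disjunction.
\end{itemize}
The \emph{size} of a program is its number of pushes. It is \emph{satisfiable} if the emitted clauses are.

\paragraph{Gadgets.}
A \emph{receiver} consists of an interval $[0,L]$, some \emph{private} jobs with windows inside it, and a list of \emph{ports}, each with a length and a \emph{threshold}. A \emph{filling} places in $[0,L]$, without overlap, all private jobs within their windows and one \emph{slot} of the right length for each port. Slots of equal length appear in the order of their ports. A port is \emph{served} if its slot ends by its threshold. A filling is \emph{tidy} if every slot ends by the thresholds of all later ports of the same length. We use three receivers.
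\begin{itemize}
\item An \emph{$\ell$-bin}, for $\ell<p$, has $L=p+\ell$ and no private jobs. Its first port has length and threshold $p$. Its second port has length and threshold $\ell$.
\item An \emph{$(a,b)$-switch} has $L=(a+b+1)p+q+1$. It has a job $T$ of length $p$ with window $[1,p+q]$, and a job $Q$ of length $q$ with window $[0,(a+1)p+q+1]$. There are $a+b$ ports of length $p$. Port $i$ has threshold $(i+1)p+1$ if $i\le a$, and $(i+1)p+q$ otherwise.
\item A \emph{triple} has $L=6p+2q+1$. It has jobs $T_1,T_2,T_3$ of length $p$ with windows $[1,p+q]$, $[p+q,2p+q+1]$, and $[3p+q+1,4p+2q]$. It has jobs $A,B$ of length $q$ with windows $[0,L]$ and $[1,L-1]$. Its three ports have length $p$ and thresholds $3p+q$, $5p+q+1$, and $6p+2q$.
\end{itemize}
In each of them, the thresholds of ports of equal length increase along the list and lie in $[0,L]$.

\begin{lemma}\label{lem:gadgets}
No filling of an $(a,b)$-switch serves both one of the first $a$ and one of the last $b$ ports, but for each of these two groups some tidy filling serves all its ports. No filling of a triple serves all three ports, but any two are served by some tidy filling.
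\end{lemma}

\begin{proof}
Every filling has exactly one idle unit, which we write as $\circ$. Let $S_i$ be the $i$th slot.

In a switch, $T$ starts by time $q<p$ and so precedes all slots. Hence $S_i$ ends at $(i+1)p$, plus $q$ if $Q$ precedes it, plus $1$ if $\circ$ precedes it. At least one of $Q$ and $\circ$ precedes $T$. If a port $i\le a$ is served, this must be $\circ$. The due date of $Q$ forces it before $S_{a+1}$, so then none of the last $b$ ports is served. The required fillings are $\circ\,TS_1\cdots S_aQS_{a+1}\cdots S_{a+b}$ and $QTS_1\cdots S_{a+b}\,\circ$.

In a triple, the two gaps before $T_2$ have length at most $q$ each, and total length $q$ or $q+1$. They therefore contain no slot and exactly one of $A$ and $B$. Exactly one slot precedes $T_3$: with none, $T_3$ would start by $2p+2q+1$, which is too early, and with two it would start no earlier than $4p+q$, which is too late. Suppose that all ports are served. The first threshold leaves no idle time before $S_1$, so one of $A$ and $B$ starts at time $0$. The second forces $T_3$ to start at $3p+q+1$, directly after $\circ$. By the third, the other one of $A$ and $B$ ends at time $L$. Neither position is allowed for $B$. The required fillings are
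\[
\circ\,T_1BT_2S_1T_3S_2S_3A,\qquad AT_1T_2S_1BT_3S_2S_3\,\circ,\qquad AT_1T_2S_1\circ T_3S_2BS_3 .\qedhere
\]
\end{proof}

An \emph{$\ell$-turn} is an $\ell$-bin if $\ell<p$, and a $(1,1)$-switch if $\ell=p$. Either of its two ports can be served by a tidy filling, but no filling serves both. A \emph{sender} is the mirror image of a receiver. Its ports are listed in reverse, a port is served if its slot starts no earlier than the mirrored threshold, and tidiness is mirrored as well.

\begin{lemma}\label{lem:program}
From a program of size $s$, one can construct in polynomial time an instance with $O(s)$ jobs and lengths in $P$ in which all jobs can be early if and only if the program is satisfiable.
\end{lemma}

\begin{proof}
Translate the instructions in order. For $\mathsf{new}(a,b)$, take a mirrored $(b,a)$-switch. For $\mathsf{clause}$, take a $(1,1)$-switch or a triple. For $\mathsf{move}(\ell,\ell')$, take a mirrored $\ell'$-turn followed by an $\ell$-turn. Lay out these gadgets along the time axis, separated by jobs of length $p$ with windows of length $p$. If $1\in P$, add to each switch and each triple a unit job whose window is the whole gadget. It will occupy the idle unit.

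For each length, read sender ports as opening parentheses and receiver ports as closing parentheses. Call each matched pair $(u,v)$ a \emph{wire}. In a move, the two middle ports form a wire, and the two outer ports act as the push and the pop. Each wire gets two jobs of its length. The window of its \emph{inner} job runs from the threshold of $u$ to the threshold of $v$. Its \emph{outer} job has the window of the inner job of the closest enclosing wire of the same length, or the whole horizon if there is none.

We claim that all jobs can be early if there are tidy fillings that serve an end of every wire, and only if there are fillings that do so. Given tidy fillings, put each inner job into a served slot of its wire, and put the outer job into the other slot. By tidiness, that slot lies in the window of the outer job.

Conversely, let all jobs be early. No gadget has room for more wire jobs of length $p$ than it has ports of length $p$. The totals agree, so equality holds in every gadget. After that, wire jobs of length $q$ fit only into $q$-bins, one into each, and then the same holds for the third length. The wire jobs thus define the slots of a filling of each gadget. Let $(u,v)$ be a wire that encloses $c$ wires of its length. Then $2c+1$ wire jobs of that length must run between the thresholds of $u$ and $v$, but only $2c$ slots of that length lie strictly between the slots of $u$ and $v$. So one of these jobs uses the slot of $u$ or an earlier one, in which case $u$ is served, or the slot of $v$ or a later one, in which case $v$ is served. This proves the claim.

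Each token corresponds to a sequence of ports $\pi_1,\dots,\pi_{2c}$, from the gadget that creates it to the gadget of its clause. Here $\pi_{2i-1}$ and $\pi_{2i}$ form a wire, while $\pi_{2i}$ and $\pi_{2i+1}$ form a turn. These turns can be filled so that all $c$ wires have a served end if and only if $\pi_1$ or $\pi_{2c}$ is served.

Given a satisfying assignment, serve $\pi_1$ for all true tokens, and in each clause gadget serve all ports except that of one true token. Conversely, given fillings, make a variable true if and only if $\pi_1$ is served for one of its positive tokens. By Lemma~\ref{lem:gadgets}, every token whose first port is served is then true. Every clause gadget has an unserved port, so every clause contains such a token.
\end{proof}

It remains to write short programs. We use the crossover by exclusive-or gates~\cite{McColl}, and sorting with three stacks, which resembles the three-page layouts of subdivided graphs~\cite{DW}.

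\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a formula with $m$ clauses of three literals each. By Lemma~\ref{lem:program}, it suffices to give an equisatisfiable program of size $O(m\log m)$ for three stacks, and one of size $O(m^2)$ for two stacks.

With three stacks, create all literal occurrences and radix sort them by clause number. One round distributes the tokens from stack $p$ to the other two stacks according to one bit, and then moves them back, one stack after the other. This is a stable partition. After $O(\log m)$ rounds, the clauses can be popped.

With two stacks, view stack $p$ from bottom to top, followed by stack $q$ from top to bottom, as a tape. Moves shift a head along the tape, and the other instructions insert and remove tokens at the head. A \emph{register} with value $\alpha$ is a pair of adjacent tokens that the clauses emitted so far force to have values $\alpha,\neg\alpha$. To apply $\mathsf{flip}(a,b)$ to a register, insert $\mathsf{new}(a+1,b+1)$ between its tokens, and remove the first two and the last two tokens of the result as clauses. This forces $z=\neg\alpha$ and leaves $a$ tokens $z$ and $b$ tokens $\bar z$. We obtain the following operations of constant size.
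\begin{itemize}
\item Negate a register by $\mathsf{flip}(1,1)$, and delete it by $\mathsf{flip}(0,0)$.
\item To require a register to be true, negate it, apply $\mathsf{flip}(2,0)$, and remove the result as a clause.
\item To copy a register, negate it, apply $\mathsf{flip}(2,2)$, and negate the middle pair.
\item To replace adjacent registers $\alpha,\beta$ by $\alpha\vee\beta$, negate the first, insert $\mathsf{new}(3,2)$ between its tokens, and negate the pair formed by the third and fourth new token. The values are now $\neg\alpha,z,z,\neg z,z,\neg z,\alpha,\beta,\neg\beta$. Remove the clauses $(\neg\alpha\vee z)$, $(\neg z\vee\alpha\vee\beta)$, and $(z\vee\neg\beta)$, in this order.
\end{itemize}
From registers $\alpha,\beta$ we can thus produce $\alpha,\gamma,\gamma,\beta$ with $\gamma=\alpha\wedge\beta$, and from these $\alpha\oplus\beta=(\alpha\wedge\neg\gamma)\vee(\neg\gamma\wedge\beta)$. Taking $\gamma=\alpha\oplus\beta$ instead and forming $\alpha\oplus\gamma$ and $\gamma\oplus\beta$ swaps the two registers. Now create one register per variable. For each clause, copy its three variables, swap the copies to the end of the tape, evaluate the clause, and require it to be true. Finally, delete all registers. Each clause costs $O(m)$ pushes.
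\end{proof}

\section{\boldmath\Prob{} parameterized by $k+\pmax$}\label{sec:fpt}

This section proves our proximity bounds, Lemmas~\ref{lem:deviate} and~\ref{lem:loads}, and derives the following algorithm.

\begin{theorem}\label{thm:fpt}
\Prob{} can be solved with $(k\Lambda)^{O(k)}n+|I|^{O(1)}$ arithmetic operations. In particular, it is fixed-parameter tractable for $r_\#+\pmax$ and for $d_\#+\pmax$.
\end{theorem}

Let $\rho_1<\dots<\rho_k$ be the release dates and let $\rho_{k+1}=d_n$. \emph{Block} $a$ is the interval $[\rho_a,\rho_{a+1}]$. The \emph{home} of job $j$ is the block $h$ with $\rho_h<d_j\le\rho_{h+1}$. The job is a \emph{guest} in every block $a<h$ with $\rho_a\ge r_j$. Such a block lies entirely in its window. The guests of a block have larger indices than all jobs whose home it is. The \emph{locations} of a job are its home, the blocks in which it is a guest, and a location $0$ that stands for being tardy.

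The relaxation has a variable $x_{j,a}\ge0$ for each job $j$ and each of its locations $a$, with $\sum_a x_{j,a}=p_j$. All other $x_{j,a}$ are zero. Write $L^x_a(t)=\sum_{j\le t}x_{j,a}$. We maximize $\sum_j\delta_j(p_j-x_{j,0})$ subject to
\begin{align}
L^x_a(n)&\le\rho_{a+1}-\rho_a &&\text{for every block $a$,}\label{eq:total}\\
L^x_h(t)&\le d_t-\rho_h &&\text{for every job $t$ and its home $h$.}\label{eq:home}
\end{align}
A job $j$ is \emph{mixed} if $0<x_{j,a}<p_j$ for some block $a$ in which it is a guest. It is \emph{placed} in $a$ if $x_{j,a}=p_j$ for such a block. Otherwise it is \emph{local}, and $x$ divides it between its home and location~$0$.

\begin{lemma}\label{lem:lp}
An integral optimal solution with at most $k^2$ mixed jobs can be found in polynomial time.
\end{lemma}

\begin{proof}
The relaxation is a minimum-cost flow problem. Job $j$ has supply $p_j$, and block $a$ is a path whose $t$th arc carries $L^x_a(t)$. We can therefore compute an integral optimal solution that, among all optimal solutions, maximizes $\sum_{j,a}j\cdot a\cdot x_{j,a}$.

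Suppose that two guests $i<j$ of block $a$ both have positive shares in $a$ and in another location $b$. Let $u=\min\{a,b\}$ and $v=\max\{a,b\}$. Move one unit of $i$ from $v$ to $u$, and one unit of $j$ from $u$ to $v$. This is feasible, since $u$ is the home of neither job. If $u\ne0$, the objective value does not change. If $u=0$, then $v=a$ and the opposite exchange is feasible too, so by optimality the value again does not change. The secondary objective grows, a contradiction. Hence each pair $(a,b)$ accounts for at most one mixed job.
\end{proof}

Fix this solution $x$. The \emph{vector} $y$ of a schedule records how much of each job is processed in each block, with $y_{j,0}=p_j$ for tardy jobs. It is feasible for the relaxation. We write
\[
D_a(t)=L^x_a(t)-L^y_a(t).
\]
A job is \emph{cut} if a release date lies in the interior of its interval. There are fewer than $k$ cut jobs, and every uncut job is at a single location. Let $\tau_a$ be the completion time of the job that is cut at $\rho_a$, or $\rho_a$ if there is none. Then $\rho_a\le\tau_a<\rho_a+\Lambda$.

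\begin{lemma}\label{lem:resched}
Let $y$ be the vector of a schedule, and let $y'$ arise from it by moving some uncut jobs, each as a whole, to other locations of theirs. Suppose that $y'$ satisfies \eqref{eq:total}, and that every job $t$ with home $h$ satisfies
\[
L^{y'}_h(t)\le L^y_h(t)\qquad\text{or}\qquad L^{y'}_h(t)\le d_t-\rho_h-\Lambda .
\]
Keep the cut jobs in place, and run the uncut jobs that $y'$ assigns to block $a$ consecutively from time $\tau_a$, in the order of their indices. The result is a schedule with vector $y'$.
\end{lemma}

\begin{proof}
By \eqref{eq:total}, the jobs fit into the part of the block that the cut jobs leave free. In particular, all guests are early. Consider an uncut job $t$ that $y'$ assigns to its home $h$. Let $U$ and $U'$ be the total lengths of the uncut jobs $j\le t$ in block $h$ before and after the change. Job $t$ completes at $\tau_h+U'$. If the second inequality holds, this is at most $d_t$. If the first holds, then $0<U'\le U$. The original schedule processes these $U$ units within $[\tau_h,d_t]$, so again $\tau_h+U'\le d_t$.
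\end{proof}

A job \emph{conforms} in a schedule if it is placed in a block and runs inside that block, or if it is local and either is tardy or runs inside its home. All other jobs \emph{deviate}. This includes the mixed jobs and the cut jobs. The next lemma is the core of the paper.

\begin{lemma}\label{lem:deviate}
Some optimal schedule has at most $g_0=500k^5\Lambda^3$ deviating jobs.
\end{lemma}

\begin{proof}
Take an optimal schedule with the fewest deviating jobs, and let $y$ be its vector. Call a job \emph{good} if it is neither mixed nor cut. We describe $x-y$ by a directed multigraph on $\{0,\dots,k\}$, and show that many deviating jobs would give a cycle along which whole jobs can be moved.

\emph{The graph.} For each job $j$, match the units by which $y$ exceeds $x$ with the units by which $x$ exceeds $y$. This gives at most $p_j$ arcs $u\to v$ with $y_{j,u}>x_{j,u}$ and $x_{j,v}>y_{j,v}$, the \emph{transfers} of $j$. A transfer is an \emph{entry} if $v$ is the home of $j$, and an \emph{exit} if $u$ is. It is \emph{foreign} if $j$ is a guest in $u$ or in $v$. A good job deviates if and only if it has a foreign transfer. If a good job is moved as a whole along one of its transfers, it conforms afterwards.

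For each block $a$, add $|D_a(n)|$ \emph{idle arcs}, directed $a\to0$ if $D_a(n)>0$ and $0\to a$ otherwise. Every vertex now has equal in-degree and out-degree. For each block $h$, sort its entries by job index, and likewise its exits. Whenever both exist, join the $i$th entry $u\to h$ and the $i$th exit $h\to v$ into one arc $u\to v$, which may be a loop. The degrees remain balanced. We call the resulting arcs \emph{links}.

Let $t$ be a job with home $h$. A link is \emph{positive} at $t$ if it contains an entry into $h$ of a job $\le t$, but no exit of a job $\le t$. It is \emph{negative} at $t$ if it contains an exit from $h$ of a job $\le t$, but no entry of a job $\le t$. Because entries and exits were joined in sorted order,
\begin{equation}\label{eq:sign}
\text{exactly $\max\{D_h(t),0\}$ links are positive at $t$, and exactly $\max\{-D_h(t),0\}$ are negative.}
\end{equation}

The \emph{type} of a link records its tail and head, whether it consists of zero, one, or two transfers, and the home and length of the job of each transfer. There are at most $3(k+1)^3\Lambda^2$ types, and the type determines which transfers are foreign. A link is \emph{good} if all its jobs are good. A type is \emph{thick} if it has at least $(k+4)\Lambda$ good links.

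We claim that a simple directed cycle of links of thick types contains no foreign transfer. Here loops count as cycles. Suppose that some cycle $C$ does contain one.

\emph{The exchange.} The cycle has at most $k+1$ links, so the lengths of its jobs have a common multiple $\lambda\le\Lambda$. For each type on $C$, consider all its good links. For each of the at most two transfer positions in this type, choose jobs of total length exactly $\lambda$ among the jobs that occur in that position. There are enough of them, because job $j$ has at most $p_j$ transfers. For an entry, choose the jobs with the largest indices. For an exit, choose those with the smallest indices. Otherwise choose arbitrarily.

No job is chosen twice. Indeed, if the schedule does not run a good job in its home, then all links containing that job have the same tail. If it does, then all these links have the same head, since the job is not mixed. Move each chosen job as a whole along its transfer, and call the result $y'$.

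\emph{The exchange gives a schedule.} Each non-idle type shifts a total load of $\lambda$ from its tail to its head. So the total load of a block $a$ grows only if $C$ leaves $a$ by an idle arc. In that case it grows by $\lambda$, and thickness gives $D_a(n)\ge\lambda$. Thus $y'$ satisfies \eqref{eq:total}.

Let $t$ be a job with home $h$, and suppose that the moves of some type increase $L_h(t)$. Then one of its chosen entry jobs is at most $t$. So all its entry jobs above $t$ were chosen, and they occur in at most $\lambda$ links. If the type has an exit, then one of its chosen exit jobs is above $t$. So all its exit jobs up to $t$ were chosen, and they also occur in at most $\lambda$ links. All other good links of the type are positive at $t$, and \eqref{eq:sign} gives $D_h(t)\ge(k+2)\Lambda$. All types together increase $L_h(t)$ by at most $(k+1)\Lambda$. Hence
\[
L^{y'}_h(t)\le L^x_h(t)-\Lambda\le d_t-\rho_h-\Lambda .
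\]
By Lemma~\ref{lem:resched}, $y'$ is the vector of a schedule. Since $C$ contains a foreign transfer, this schedule has fewer deviating jobs.

\emph{The exchange loses no weight.} If $C$ avoids vertex $0$, the set of early jobs is unchanged. Otherwise $C$ leaves and enters $0$ by two different types, because a loop at $0$ has no foreign transfer. Pick an arbitrary link of each type on $C$, and modify $x$ by moving an amount $\varepsilon$ backwards along each transfer of these links. The total load of a block $a$ grows only if $C$ enters $a$ by an idle arc, and then $D_a(n)<0$. The left side of \eqref{eq:home} grows only if a picked link is negative at $t$, and then $D_h(t)<0$. In both cases the constraint has slack in $x$, because $y$ satisfies it. The modification is therefore feasible for small $\varepsilon>0$.

Let $i$ be the job of the picked transfer that leaves $0$, and let $j$ be the job of the picked transfer that enters $0$. Regard an idle arc as a job of density zero. The objective changes by $\varepsilon(\delta_j-\delta_i)$, so $\delta_i\ge\delta_j$. The two links were picked independently, so this holds for all $i$ from the first type and all $j$ from the second. The exchange gains $\lambda$ times an average of such densities $\delta_i$, and it loses $\lambda$ times an average of such densities $\delta_j$. The new schedule is thus optimal. This contradiction proves the claim.

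\emph{Counting.} Decompose the links into simple cycles. The number of links that are not good or not of a thick type is at most
\[
(k^2+k)\Lambda+3(k+1)^3\Lambda^2\cdot(k+4)\Lambda\le122k^4\Lambda^3 .
\]
By the claim, every foreign transfer lies on a cycle that contains such a link. Each cycle contains at most $2(k+1)$ transfers. Hence at most $k^2+k+2(k+1)\cdot122k^4\Lambda^3\le g_0$ jobs deviate.
\end{proof}

We next control the conforming jobs. The \emph{step} of job $j$ in block $h$ is $D_h(j)-D_h(j-1)=x_{j,h}-y_{j,h}$. Its absolute value is at most $\Lambda$. The following facts are immediate from the definitions and the pigeonhole principle.

\begin{observation}\label{obs:steps}
Consider a schedule with at most $g_0$ deviating jobs.
\begin{enumerate}
\item A conforming job $j$ with a non-zero step in $h$ is local and has home $h$. If the step is positive, then $j$ is tardy and $x_{j,h}>0$. If it is negative, then $j$ is early and $x_{j,0}>0$.
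\item Any $g_0+\Lambda^2$ jobs include $\Lambda$ conforming jobs of equal length.
\item Any two sets, each consisting of $\Lambda$ jobs of equal length, have non-empty subsets of the same total length $\lambda\le\Lambda$.
\end{enumerate}
\end{observation}

\begin{lemma}\label{lem:loads}
Let $g_1=\Lambda(g_0+\Lambda^2+3)$. For every optimal schedule with at most $g_0$ deviating jobs, there is an optimal schedule with the same deviating jobs and with $|D_a(t)|\le g_1$ for all $a$ and $t$.
\end{lemma}

\begin{proof}
Among the optimal schedules with these deviating jobs, take one that minimizes $\sum_{a,t}|D_a(t)|$. Suppose that $|D_h(t)|>g_1$. Let $[s,s']$ be the maximal interval of indices around $t$ on which $|D_h|\ge2\Lambda$. The sign of $D_h$ is constant on it. Since $D_h(0)=0$, we have $|D_h(s)|<3\Lambda$. So at least $g_0+\Lambda^2$ jobs in $(s,t]$ have a step with the sign of $D_h(t)$.

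If $s'=n$, let $J$ consist of one conforming job among them, and let $J'=\emptyset$. Otherwise $|D_h(s')|<3\Lambda$, and at least $g_0+\Lambda^2$ jobs in $(t,s']$ have a step of the opposite sign. Observation~\ref{obs:steps} then gives sets $J$ and $J'$ of conforming jobs from these two families with the same total length $\lambda\le\Lambda$.

Make the tardy jobs of $J\cup J'$ early in block $h$, and make the early ones tardy. This changes $L^y_h$ only on $[s,s']$, where it moves towards $L^x_h$ by at most $\Lambda$. By Lemma~\ref{lem:resched}, we obtain a schedule. It has the same deviating jobs and a smaller sum $\sum_{a,t}|D_a(t)|$.

Now pick one job from $J$ and, if $J'\ne\emptyset$, one from $J'$. In $x$, move one unit of each in the direction opposite to its move in the schedule. Every load stays between its values in $x$ and in $y$, so the result is feasible. As $x$ is optimal, every job that became early is at least as dense as every job that became tardy, where an empty side counts as density zero. The new schedule is therefore optimal, a contradiction.
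\end{proof}

These bounds allow us to discard almost all states of the dynamic program of~\cite{KMM}.

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Compute $x$. Try all of the at most $\Lambda^k$ sequences $\tau_1\le\dots\le\tau_k\le\tau_{k+1}=d_n$ with $\rho_a\le\tau_a<\rho_a+\Lambda$. For each, process the jobs in order. A state is a vector $(t_1,\dots,t_k)$, initially zero, and we store the largest weight with which it can be reached. Job $j$ is either skipped or started at time $\tau_a+t_a$, for some $a$ with $r_j\le\rho_a$ and $\tau_a+t_a+p_j\le\min\{d_j,\tau_{a+1}\}$. The latter adds $p_j$ to $t_a$. After job $j$, keep only the states with $|t_a-L^x_a(j)|\le g_1+\Lambda$ for all $a$. There are $(k\Lambda)^{O(k)}$ of them.

Every sequence of decisions describes a schedule. Conversely, take an optimal schedule from Lemmas~\ref{lem:deviate} and~\ref{lem:loads}, with its times $\tau_a$. The jobs that start in $[\rho_a,\rho_{a+1})$ are released by $\rho_a$ and run within $[\tau_a,\tau_{a+1}]$. They remain early if we run them consecutively from $\tau_a$ in the order of their due dates. Among them, the jobs up to $j$ have a total length within $\Lambda$ of $L^y_a(j)$. So none of the corresponding states is discarded.
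\end{proof}

\section{\boldmath A Polynomial Kernel for the Parameter $k+\Lambda$}

We now strengthen the results of Section~\ref{sec:fpt} to our main theorem.

\begin{theorem}\label{thm:kernel}
The decision version of \Prob{} has a polynomial kernel for $k+\Lambda$.
\end{theorem}

Lemma~\ref{lem:deviate} says that few jobs deviate, but not which ones. The local jobs are the obstacle to identifying them, since the example in the introduction shows that $x$ does not predict which of them are early. It does predict this, with few errors, along sequences in which due dates and weights grow together.

\begin{lemma}\label{lem:chain}
Consider an optimal schedule with at most $g_0$ deviating jobs and with $|D_a(t)|\le g_1$ for all $a$ and $t$. Let $i_1<\dots<i_s$ be conforming local jobs with the same home $h$, the same length, and strictly increasing weights. Suppose that
\begin{enumerate}
\item[(a)] all of them are tardy and have $x_{i,h}>0$, or
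\item[(b)] all of them are early and have $x_{i,0}>0$.
\end{enumerate}
Then $s\le g_2$, where $g_2=2g_1+\Lambda(g_0+\Lambda^2+1)$.
\end{lemma}

\begin{proof}
For any jobs $u<v$ with home $h$,
\begin{equation}\label{eq:greedy}
x_{u,h}>0\text{ and }x_{v,0}>0\quad\Longrightarrow\quad\delta_u\ge\delta_v ,
\end{equation}
because a unit of $u$ in block $h$ can be replaced by a unit of $v$. Suppose that $s>g_2$.

In case (a), the jobs $i_2,\dots,i_{s-\Lambda}$ have positive steps in $h$, and there are at least $2g_1+\Lambda(g_0+\Lambda^2)$ of them. Over the range $(i_1,i_{s-\Lambda}]$, the function $D_h$ changes by at most $2g_1$. So at least $g_0+\Lambda^2$ jobs in this range have negative steps. By Observation~\ref{obs:steps}, some non-empty set $U$ of conforming jobs among them has the same total length as some set $J\subseteq\{i_{s-\Lambda+1},\dots,i_s\}$. Each $u\in U$ is early and has $x_{u,0}>0$. By \eqref{eq:greedy}, $\delta_u\le\delta_{i_1}<\delta_i$ for all $i\in J$. Replace $U$ by $J$ in block $h$. Since the indices in $J$ are larger than those in $U$, no load grows. Lemma~\ref{lem:resched} gives a heavier schedule, a contradiction.

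In case (b), the jobs $i_{\Lambda+1},\dots,i_{s-1}$ have negative steps. The same count gives a non-empty set $U$ of conforming jobs with positive steps in $(i_\Lambda,i_{s-1}]$, and a set $J\subseteq\{i_1,\dots,i_\Lambda\}$ of the same total length. Each $u\in U$ is tardy and has $x_{u,h}>0$. By \eqref{eq:greedy}, $\delta_u\ge\delta_{i_s}>\delta_i$ for all $i\in J$. Replacing $J$ by $U$ again gives a heavier schedule.
\end{proof}

Divide the jobs that are not mixed into \emph{classes}. Two jobs are in the same class if they have the same release date, length, home $h$, and value $\min\{d_j,\rho_h+\Lambda\}$, and if they are both local or both placed in the same block. There are at most $k^3\Lambda^2$ classes. A local job $j$ is a \emph{candidate} if fewer than $g_0$ jobs $i<j$ of its class have $w_i\ge w_j$. Let $K=g_0(g_2+3)$. We \emph{mark} the following jobs, taking all eligible jobs whenever there are fewer than requested:
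\begin{itemize}
\item all mixed jobs;
\item in each class of placed jobs, the $g_0$ lightest jobs and the $g_0$ jobs with the largest indices;
\item in each class of local jobs with home $h$, the first $K$ candidates with $x_{j,h}>0$ and the $K$ heaviest candidates with $x_{j,0}>0$.
\end{itemize}
The set $M$ of marked jobs has size $(k\Lambda)^{O(1)}$.

\begin{lemma}\label{lem:mark}
There is an optimal schedule in which every deviating job is marked and $|D_a(t)|\le g_1$ for all $a$ and $t$.
\end{lemma}

\begin{proof}
Consider the optimal schedules with at most $g_0$ deviating jobs. Take one that minimizes the number of unmarked placed jobs that deviate, plus the sum of the indices of the local jobs that deviate. This potential depends only on the set of deviating jobs. By Lemma~\ref{lem:loads}, we may therefore assume the bound on $D_a(t)$. Suppose that an unmarked job $j$ deviates.

Assume first that $j$ is placed in a block $a$. Each of the two marked groups of its class contains a conforming job, and such a job runs inside block $a$. If $j$ is tardy, let it replace a conforming job among the $g_0$ lightest. If $j$ is early, swap it with a conforming job among the last $g_0$, whose due date is at least $d_j$. Either change gives an optimal schedule in which a marked placed job deviates instead of $j$. This lowers the potential.

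So $j$ is local. Let $h$ be its home. Since $j$ deviates, it is early and starts before $\rho_h$. It thus ends by $\min\{d_j,\rho_h+\Lambda\}$, and every job of its class could use its interval. Each conforming job $i$ of this class has two properties.
\begin{enumerate}
\item If $w_i>w_j$, then $i$ is early. Otherwise, replacing $j$ by $i$ would increase the weight.
\item If $i<j$, then $i$ is tardy and $w_i<w_j$. If $i$ were early, we could swap $i$ and $j$. If $i$ were tardy with $w_i\ge w_j$, we could replace $j$ by $i$. In both cases $i$ would deviate instead of $j$, which lowers the potential.
\end{enumerate}
Fewer than $g_0$ jobs other than $j$ deviate, so the second property shows that $j$ is a candidate.

If $x_{j,h}>0$, then $j$ is preceded by $K$ candidates $i$ of its class with $x_{i,h}>0$. At least $K-g_0$ of them conform, and these are tardy. Otherwise $x_{j,0}>0$, and the class has $K$ marked candidates $i$ with $x_{i,0}>0$ and $w_i\ge w_j$. At most $g_0$ candidates of a class have the same weight. So at least $K-2g_0$ of them conform and are heavier than $j$, and these are early.

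In both cases we have found more than $g_0g_2$ candidates. By the definition of a candidate, their weights, listed by index, have no non-increasing subsequence of length $g_0+1$. By the Erd\H{o}s--Szekeres theorem, they have a strictly increasing subsequence of length $g_2+1$. This contradicts Lemma~\ref{lem:chain}.
\end{proof}

We can now summarize the unmarked jobs. A \emph{condensation} of an instance consists of a set $\Theta$ of time points and a partition of the jobs into \emph{items}. The items are \emph{single jobs} and an ordered list of job sets called \emph{bundles}. Each item has a list of \emph{options}. An option is an interval of positive length with endpoints in $\Theta$, together with a schedule of some jobs of the item inside that interval. Its weight is the weight of those jobs. An item has at most one option per interval. The options of a single job $j$ are all ways to run it within its window between two points of $\Theta$ at distance $p_j$.

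A \emph{selection} picks at most one option per item such that no two intervals overlap. Every selection describes a schedule. We require that some selection describes an optimal schedule and uses its bundles in their given order. The \emph{size} of the condensation is $|\Theta|$ plus the number of items.

\begin{lemma}\label{lem:cond}
A condensation of size $(k\Lambda)^{O(1)}$ can be computed in time polynomial in $|I|$ and $\Lambda$.
\end{lemma}

\begin{proof}
The marked jobs are the single jobs. Associate each unmarked placed job with the block in which it is placed, and each unmarked local job with its home. List the jobs associated with a block by index, and split the list at every index in $M$. The non-empty parts are the bundles, ordered by block and then by index. There are at most $k(|M|+1)$ of them. Let $\Theta$ consist of the integers within distance $g_1+3\Lambda$ of one of the points
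\[
\rho_a+L^x_a(j),\qquad 1\le a\le k,\quad j\in M\cup\{0,n\}.
\]
For a bundle of block $a$ and points $s,t\in\Theta$ with $\rho_a\le s<t$, the option for $[s,t]$ is a heaviest schedule of jobs of the bundle within $[s,t]$. All these jobs are released by time $s$, so the Lawler--Moore algorithm~\cite{LM} finds it with $O(n^2\Lambda)$ operations.

Take the schedule from Lemma~\ref{lem:mark}, and sort its blocks by applying Lemma~\ref{lem:resched} with $y'=y$. All unmarked jobs conform. Hence the early jobs of each bundle are consecutive, and the bundles appear in order. If block $a$ contains uncut jobs, then those with index at most $j$ end within $\Lambda$ of $\rho_a+L^y_a(j)$, and passing from $j$ to $j-1$ changes this time by at most $\Lambda$. Every bundle that is used, and every uncut early marked job, therefore starts and ends in $\Theta$. So does every cut job, since it starts and ends within $\Lambda$ of some $\rho_a$. Replacing the jobs of each bundle by the option for their interval gives the required selection.
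\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
If $\Lambda$ is at least the encoding length of the input, return the input. Otherwise, Lemma~\ref{lem:cond} runs in polynomial time. The answer is yes if and only if some selection has weight at least $W$. This depends only on the item, the interval, and the weight of each option. Replace the points of $\Theta$ by their ranks, and apply Proposition~\ref{prop:ft} to the vector formed by the option weights and $W$. We obtain an equivalent instance, of encoding length $(k\Lambda)^{O(1)}$, of a problem in $\mathsf{NP}$. Theorem~\ref{thm:hard} reduces it in polynomial time to an instance of \Prob{} with lengths in $\{2,3\}$. That instance has encoding length $(k\Lambda)^{O(1)}$, and the least common multiple of its lengths is at most~$6$.
\end{proof}

\section{\boldmath\Prob{} with Two Processing Times}

For two processing times, the exponent $k$ in Theorem~\ref{thm:fpt} can be replaced by its square root.

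\begin{theorem}\label{thm:two}
If $p_\#=2$, then \Prob{} can be solved in time $\min\{n,k\pmax\}^{O(\sqrt k)}|I|^{O(1)}$.
\end{theorem}

Let the lengths be $p$ and $q$, and consider a condensation of size $N$. Its items form three \emph{groups}: the single jobs of length $p$, the single jobs of length $q$, and the bundles. Number the bundles in their given order, and give them the formal release date $0$. Write $s_j$ for the start time of a selected item $j$. Among the optimal selections that use the bundles in order, fix one that maximizes the sum of $j\cdot s_j$ over its single jobs. We may assume that it is not empty. Any selected items $i,j$ of the same group satisfy
\begin{equation}\label{eq:edd}
i<j\text{ and }s_j<s_i\quad\Longrightarrow\quad r_i>s_j .
\end{equation}
For bundles, the premise never holds. For single jobs, a violation would allow us to swap $i$ and $j$ and increase the sum.

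Define a binary tree on the selected items of each group. The root is the item with the largest index. Its left and right subtrees are built recursively from the items that start before it and after it. Let $G$ be the multigraph formed by these trees and by the path through all selected items in order of time. Its maximum degree is at most $5$. For a set $X$ of selected items, let $\partial X$ be the number of edges of $G$ that leave $X$.

\begin{lemma}\label{lem:planar}
The selected items can be split recursively into two parts, down to singletons, such that every set $X$ that arises has $\partial X\le b$, where $b=O(\sqrt k)$.
\end{lemma}

\begin{proof}
Call a tree edge \emph{short} if its ends are consecutive in time within their group, and \emph{long} otherwise. The tree of the bundles has no long edges. In the other two trees, let $j$ have a right child, and let $i$ be the next item of its group in time. Then $i<j$, so \eqref{eq:edd} gives $r_i\in(s_j,s_i]$. These intervals are disjoint for different $j$. Hence at most $k$ vertices of each tree have a right child. A long edge leads either to a right child, or to a left child that itself has a right child. So each of the two trees has at most $2k$ long edges.

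Let $H$ consist of the path and the long edges. All selected items of a group that lie between the ends of one of its tree edges have smaller indices than both ends. Two edges $uv$ and $u'v'$ of one tree therefore cannot appear in the order $u,u',v,v'$, as this would give both $u'<v$ and $v<u'$. Draw the path on a line, the long edges for length $p$ above it, and those for length $q$ below it. This shows that $H$ is planar. It is a subdivision of a planar multigraph on $O(k)$ vertices, so it has treewidth $O(\sqrt k)$.

Take a nice tree decomposition of $H$ of this width with an empty root bag. For each node, consider the set $X$ of vertices forgotten at or below it. All outside neighbors of $X$ lie in the bag, so $O(\sqrt k)$ edges of $H$ leave $X$. The non-empty sets of this kind, together with the singletons, form a recursive bipartition. Each short edge that leaves $X$ spans a path edge that leaves $X$, and the short edges of one group span edge-disjoint subpaths. So $\partial X$ is at most four times the number of edges of $H$ that leave $X$.
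\end{proof}

The algorithm does not know $G$. It enumerates short descriptions of the items and of the time available to a set $X$.

\begin{lemma}\label{lem:dp}
If $p_\#=2$, an optimal schedule can be computed from a condensation of size $N$ in time $N^{O(\sqrt k)}|I|^{O(1)}$.
\end{lemma}

\begin{proof}
A \emph{box} consists of all items of one group, selected or not, whose index is at most a given number and whose release date lies in a given interval. There are $O(N^3)$ boxes. A \emph{state} is a pair $(A,T)$, where $A$ is the symmetric difference of at most $b+3$ boxes and $T$ is a union of at most $b+1$ half-open intervals with endpoints in $\Theta$. There are $N^{O(\sqrt k)}$ states.

For each state, we store a selection that uses only items of $A$ and only time in $T$. Initially, this is the heaviest such selection with at most one option. In each of $N$ rounds, we consider all ways to write a state as $(A_1\cup A_2,T_1\cup T_2)$, for states $(A_1,T_1)$ and $(A_2,T_2)$ with $A_1\cap A_2=\emptyset$ and $T_1\cap T_2=\emptyset$. If the union of their selections is heavier than the stored one, we store it instead. At the end, we return the heaviest stored selection.

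To see that it is optimal, assign a box $Z_j$ to each item $j$ of the fixed selection. For a root $j$, take all items $i\le j$ of its group. For a child $c$ of $j$, take the items $i\in Z_j$ with $i\le c$ that satisfy $r_i\le s_j$ if $c$ is the left child, and $r_i>s_j$ if $c$ is the right child. By induction, $Z_j$ contains the whole subtree of $j$. For a left descendant $i$ this uses $r_i\le s_i<s_j$, and for a right descendant it uses~\eqref{eq:edd}.

Let $A_j$ be $Z_j$ without the boxes of the children of $j$. These boxes are disjoint subsets of $Z_j\setminus\{j\}$. So $j\in A_j$, and the sets $A_j$ are pairwise disjoint. Let $T_j$ be the half-open interval from $s_j$ to the start of the next selected item, or to $\max\Theta$ if there is none. For a set $X$, let $A_X$ and $T_X$ be the unions of the sets $A_j$ and $T_j$ over $j\in X$.

Each $A_j$ is the symmetric difference of $Z_j$ and the boxes of its children. In the resulting expression for $A_X$, a box $Z_c$ survives only if $c$ is a root or if the edge from $c$ to its parent leaves $X$. Likewise, $T_X$ consists of at most $\partial X+1$ intervals. Hence $(A_X,T_X)$ is a state for every set $X$ from Lemma~\ref{lem:planar}. By induction along the recursive bipartition, after $|X|-1$ rounds its stored selection is at least as heavy as the part of the fixed selection in $X$. Taking all selected items for $X$ completes the proof.
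\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $k\pmax\le n$, apply Lemma~\ref{lem:dp} to the condensation from Lemma~\ref{lem:cond}, and use $\Lambda\le\pmax^2$. Otherwise, make every job a single job, and let
\[
\Theta=\{\rho_a+\alpha p+\beta q:\ 1\le a\le k,\ \ \alpha,\beta\in\{0,\dots,n\}\}.
\]
If the jobs of an optimal schedule are shifted to the left as far as their order and release dates allow, they all start and end in $\Theta$. This gives a condensation of size $O(n^3)$, to which we apply Lemma~\ref{lem:dp}.
\end{proof}

\section{Conclusion}

When processing times are bounded, an instance of \Prob{} with $k$ release dates or $k$ due dates can be reduced to $k^{O(1)}$ bits, however many jobs and weights it has. The degree of this polynomial is large, and we have not tried to reduce it. Our results suggest the following questions.
\begin{itemize}
\item Is there a kernel of size polynomial in $k+\pmax$ when $p_\#$ is unbounded? Our bound does not give one, since $\Lambda$ can then be exponential in $k+\pmax$.
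\item Can the problem be solved in time $(k\pmax)^{O(k)}|I|^{O(1)}$?
\item Does the kernel extend to a fixed number of identical machines?
\end{itemize}

\end{document}
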